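\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal Hamiltonians and semicontinuity bounds for non-commuting quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the following question: how much can a measure of correlation decrease when a state $\rho$ is replaced by an arbitrary state at trace distance at most $\ve$, if all we know about $\rho$ is one marginal $\rho_A$ of finite entropy? Shirokov gave bounds in terms of the optimal Hamiltonian of $\rho_A$, assuming that the two states commute.

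We remove this assumption. His bounds hold without change for the mutual information and for the regularized relative entropy of entanglement. They hold with an additional term $O(\ve)$, with an absolute constant, for the conditional mutual information and for the single-copy relative entropy of entanglement.

For every mixed marginal of finite entropy we then find the best possible bound for each of these four quantities, up to a term $O(\ve)$ whose constant depends only on $\|\rho_A\|$. For three of them it is Shirokov's bound. For the mutual information it is given by a different Hamiltonian, and it can be asymptotically half as large.

We also give a local lower bound on the mutual information that needs no entropy assumption. It is optimal within $2\ve$ at every state commuting with the product of its marginals.
\end{abstract}

\tableofcontents

\section{Introduction}

Most measures of correlation in infinite-dimensional quantum systems are discontinuous, but many of them are lower semicontinuous. A quantitative form of this property is an estimate of $f(\rho)-f(\sigma)$ that involves only the state $\rho$ and the distance between $\rho$ and $\sigma$. Nothing is assumed about the energy or the entropy of $\sigma$.

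In \cite{LCB+} such estimates were derived from an energy constraint on a marginal $\rho_A$. In \cite{OH} Shirokov found the Hamiltonian that makes them as strong as possible. The result has the form
\begin{equation}\label{form}
f(\rho)-f(\sigma)\leq a\,\ve S\big(\langle\rho_A/\ve\rangle\big)+b\,h^{\uparrow}(\ve),\qquad \tfrac12\|\rho-\sigma\|_1\leq\ve .
\end{equation}
Here $\langle\rho_A/\ve\rangle$ is the state obtained by cutting the largest eigenvalues of $\rho_A/\ve$ down to a common level, $h^\uparrow$ is the nondecreasing envelope of the binary entropy, and $a,b$ depend on $f$. Two questions remain.

\emph{Is (\ref{form}) valid for arbitrary states?} Seven entries of the list in \cite[Section 7.1]{OH} require $\rho$ and $\sigma$ to commute. Among them are the mutual information, the conditional mutual information and the relative entropy of entanglement. The proofs use the inequality $[\rho-\sigma]_+\leq\rho$, which fails badly in general. For example, let $\rho$ be a pure product state and let $\sigma$ be its small rotation towards a highly entangled vector. Then about half of the weight of $[\rho-\sigma]_+$ lies on that vector, and the marginal entropy of $[\rho-\sigma]_+$ can be arbitrarily large.

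\emph{Is (\ref{form}) optimal for a given marginal?} It is the best bound among those produced by one method. One would like to know the true modulus
\begin{equation}\label{mod}
\Mod_f(\ve|\alpha)\doteq\sup\left\{f(\rho)-f(\sigma)\,\middle|\,\rho_A=\alpha,\ \tfrac12\|\rho-\sigma\|_1\leq\ve\right\},
\end{equation}
where the systems other than $A$ are infinite-dimensional.

We answer both questions up to terms linear in $\ve$, and in two principal cases we answer the first one exactly. Let $I$ be the mutual information and $I_{\rm c}$ the conditional mutual information. Let $\cE$ be the relative entropy of entanglement, its PPT version or the Rains bound, and let $\cE^\infty$ be its regularization. We prove that (\ref{form}) holds for all pairs of states with $S(\rho_A)<+\infty$ if $f=I$ or $f=\cE^\infty$. For $I_{\rm c}$ and $\cE$ it holds with an additional term $O(\ve)$. For every mixed state $\alpha$ of finite entropy we obtain
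\begin{equation}\label{summary}
\begin{aligned}
\Mod_{\cE}(\ve|\alpha),\ \Mod_{\cE^\infty}(\ve|\alpha)&=G_1+h(\ve)+O(\ve),\\
\Mod_{I_{\rm c}}(\ve|\alpha)&=2G_1+2h(\ve)+O(\ve),\\
\Mod_{I}(\ve|\alpha)&=G_2+h(\ve)+O(\ve).
\end{aligned}
\end{equation}
Here $G_1=\ve S(\langle\alpha/\ve\rangle)$, and $G_2$ is an explicit quantity determined by a second Hamiltonian. The constants in $O(\ve)$ depend only on $\|\alpha\|$.

The closest earlier results for non-commuting states are the following. Winter's two-step method \cite{W} gives continuity bounds when both states have bounded energy, with a multiplicative loss in the main term; its extensions are reviewed in \cite{QC}. Local lower bounds are studied in \cite{LLB}. In finite dimensions, the Alicki--Fannes--Winter bounds \cite{AF,W} were sharpened in \cite{ABD,BLT}, and the optimal bound for the conditional entropy was found in \cite{BCK}, where energy-constrained versions are named as a further direction. To our knowledge, neither (\ref{form}) for non-commuting states nor the moduli (\ref{summary}) follow from these works.

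Our basic tool is Lemma \ref{ex}. It combines the Alicki--Fannes identity with the orthogonality of $[\rho-\sigma]_\pm$, which is also essential in \cite{ABD}. The lemma moves $[\rho-\sigma]_+$ into the \emph{second} argument of a relative entropy. There it can be replaced by a much larger operator, and the price of this replacement is an expectation in the state $\rho$ alone. So the energy of $[\rho-\sigma]_+$ never has to be estimated.

The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 contains examples. In Section 6 we treat the mutual information without any assumption on the marginals. Section 7 describes applications and states what remains open. The basic lemmas are placed in the Appendix.

\section{Preliminaries}

All Hilbert spaces are separable. Operators on a subsystem are identified with their extensions by the identity. We write $\eta(t)=-t\ln t$ and
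$$
\tilde h(u,v)=\eta(u)+\eta(v)-\eta(u+v),\qquad h(\ve)=\tilde h(1-\ve,\ve),\qquad g(\ve)=\tilde h(1,\ve),
$$
and $h^\uparrow(\ve)=h(\min\{\ve,1/2\})$. The function $\tilde h$ increases in each argument, and $\tilde h(u,v)\leq(u+v)\ln2$. For $0<\delta<1$ we have
\begin{equation}\label{hv}
\ln(1+t)-\delta\ln t=h(\delta)\qquad\text{at}\quad t=\delta/(1-\delta).
\end{equation}
The symbol $S$ denotes both the von Neumann and the Shannon entropy. For a function $f$ of states, $\tilde f(x)=(\Tr x)f(x/\Tr x)$ is its homogeneous extension to positive trace class operators, with $\tilde f(0)=0$.

For such operators let $D(x\|y)=\Tr\, x(\ln x-\ln y)\in(-\infty,+\infty]$. We use the following standard facts \cite[Chapter 5]{OP}.
\begin{itemize}
\item[(D1)] $D(x\|y)$ is nonincreasing in $y$, and $D(x\|ty)=D(x\|y)-\Tr x\ln t$.
\item[(D2)] $D(x_1+x_2\|y_1+y_2)\leq D(x_1\|y_1)+D(x_2\|y_2)$.
\item[(D3)] $D(x_1\|y)+D(x_2\|y)\leq D(x_1+x_2\|y)$, with equality if $x_1x_2=0$.
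\item[(D4)] $D$ does not increase under channels. In particular, $D(x\|y)\geq\Tr x\ln(\Tr x/\Tr y)$.
\item[(D5)] If $\bar x$ is a pinching of $x$ and $y$ is invariant under this pinching, then $D(x\|y)=D(x\|\bar x)+D(\bar x\|y)$.
\end{itemize}
If finitely many orthogonal projectors $P_k$ satisfy $x=(\sum P_k)x(\sum P_k)$ and $\nu$ is a positive probability vector, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{pinch}
x\leq\sum\nolimits_k\nu_k^{-1}P_kxP_k .
\end{equation}

The \emph{mutual information} $I(\rho)=D(\rho\|\rho_A\otimes\rho_B)$ is lower semicontinuous and does not increase under local channels. It satisfies
\begin{equation}\label{prod}
D(\rho\|\xi\otimes\beta)=I(\rho)+D(\rho_A\|\xi)+D(\rho_B\|\beta).
\end{equation}
The \emph{conditional mutual information} is $I_{\rm c}(\rho)=I(A\!:\!B|C)_\rho=S(A|C)_\rho-S(A|BC)_\rho$ if $S(\rho_A)<+\infty$, where the conditional entropy is that of \cite{Kuz}. In general it is the supremum of $\tilde I_{\rm c}(P\rho P)$ over finite rank projectors $P$ on $\cH_A$ \cite{CMI}.

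To treat three entanglement measures together we introduce a weight $w$ on positive trace class operators on $\cH_{AB}$. For the \emph{relative entropy of entanglement} \cite{VP}, put $w(\omega)=\Tr\,\omega$ if $\omega$ is separable and $w(\omega)=+\infty$ otherwise. For its \emph{PPT version}, replace ``separable'' by ``PPT''. For the \emph{Rains bound} \cite{Rains}, let $w(\omega)$ be the trace norm of the partial transpose. In each case put
$$
\cE(\rho)=\inf\{D(\rho\|\omega)\,|\,w(\omega)\leq1\},\qquad \cE^\infty(\rho)=\lim_{n\to\infty}\tfrac1n\cE(\rho^{\otimes n}).
$$
The weight is homogeneous, subadditive and submultiplicative, and it does not increase when a copy of $AB$ is discarded. We have $w(\omega)\geq\Tr\,\omega$, with equality for separable $\omega$. For a projector $P$ on $\cH_A$ or on $\cH_B$,
\begin{equation}\label{wp}
w(P\omega P)+w(P^\perp\omega P^\perp)\leq w(\omega).
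\end{equation}
By (D1), for all $x$ and $\omega$,
\begin{equation}\label{Ew}
D(x\|\omega)\geq\tilde\cE(x)+\Tr x\,\ln\big(\Tr x/w(\omega)\big).
\end{equation}
It is known that $0\leq\cE(\rho)\leq S(\rho_A)$, and that $\cE(\rho)=S(\rho_A)$ for pure states \cite{VP,Rains,LS}.

\section{The main results}

Let $\alpha=\sum_ip_i|\varphi_i\rangle\langle\varphi_i|$, $p_1\geq p_2\geq\dots>0$, be a state with $S(\alpha)<+\infty$, and let $\ve\in(0,1)$. For $k=1,2$ there is a unique $c_k\in(0,p_1)$ such that the numbers
$$
\mu^{(k)}_i=p_i\min\{1,(c_k/p_i)^k\}
$$
sum to $\ve$. Define the Hamiltonians
$$
H_k=\sum\nolimits_i\,[\ln(c_k/p_i)]_+\,|\varphi_i\rangle\langle\varphi_i|
$$
on the support of $\alpha$, and put
\begin{align}
G_1=G_1(\ve|\alpha)&\doteq\sum_i\mu_i^{(1)}\ln\frac{\ve}{\mu^{(1)}_i}=\ve\ln\frac{\ve}{c_1}+\Tr H_1\alpha,\label{G1}\\
G_2=G_2(\ve|\alpha)&\doteq\sum_i\mu_i^{(2)}\ln\frac{\ve}{p_i\mu^{(2)}_i}=\ve\ln\frac{\ve}{c_2^2}+2\Tr H_2\alpha.\label{G2}
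\end{align}
Up to scaling, $H_1$ is the optimal Hamiltonian of \cite{OH} (with the convention that it may vanish on the whole support). Its partition function is
$$
Z\doteq\Tr\, e^{-H_1}=\ve/c_1\geq1,
$$
and $\langle\alpha/\ve\rangle=e^{-H_1}/Z$. Thus $G_1=\ve S(\langle\alpha/\ve\rangle)$. The same cut of a distribution appears in the generalized Fano inequality \cite{HV}.

For any $H\geq0$ on the support of $\alpha$, the Gibbs variational principle and the inequality $\langle\alpha/\ve\rangle\leq\alpha/\ve$ give
\begin{equation}\label{gibbs}
G_1\leq\Tr H\alpha+\ve\ln\Tr\, e^{-H}.
\end{equation}
Also, $G_1\to0$ as $\ve\to0$ \cite[Corollary 1]{OH}.

\begin{theorem}\label{T1}
Let $\rho$ be a state of $AB$ whose marginal $\alpha=\rho_A$ has finite entropy. Let $\sigma$ be any state with $\frac12\|\rho-\sigma\|_1\leq\ve$, where $\ve\in(0,1)$.

{\rm A)} The mutual information satisfies
\begin{align}
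I(\rho)-I(\sigma)&\leq2G_1+2h^\uparrow(\ve),\label{I1}\\
I(\rho)-I(\sigma)&\leq G_2+h^\uparrow(\ve)+\ln(1+\ve).\label{I2}
\end{align}

{\rm B)} If $\rho$ and $\sigma$ are both classical on $B$ in the same basis, then $I(\rho)-I(\sigma)\leq G_1+2h^\uparrow(\ve)$.

{\rm C)} For each of the three measures $\cE$,
\begin{equation}\label{Einf}
\cE^\infty(\rho)-\cE^\infty(\sigma)\leq G_1+h^\uparrow(\ve).
\end{equation}
\end{theorem}

\begin{remark}
Inequalities (\ref{I1}) and (\ref{Einf}) are (\ref{form}) with $a=b=2$ and $a=b=1$. These are the constants given in \cite{OH} for the mutual information and the relative entropy of entanglement of commuting states. The left sides may equal $-\infty$.
\end{remark}

\emph{Proof of parts A and B.} First we reduce to finite-dimensional $A$. Let $R_N$ be the projector on $\varphi_1,\dots,\varphi_N$, where $N\leq\mathrm{rank}\,\alpha$, and consider the channel
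\begin{equation}\label{trunc}
\Lambda_N(x)=R_NxR_N+\Tr(R_N^\perp x)\,|\varphi_1\rangle\langle\varphi_1|
\end{equation}
on $A$. It does not increase $I(\sigma)$ or the trace distance, and $\Lambda_N(\rho)\to\rho$ as $N\to\mathrm{rank}\,\alpha$. By lower semicontinuity it suffices to prove the three bounds, with unchanged right sides, for $\Lambda_N(\rho)$ and $\Lambda_N(\sigma)$. We denote these states again by $\rho$ and $\sigma$, and restrict $H_k$ to the range of $R_N$. Since $H_k\varphi_1=0$, the new marginal commutes with $H_k$ and satisfies
$$
\rho_A\geq R_N\alpha,\qquad \Tr H_k\rho_A\leq\Tr H_k\alpha .
$$

Write $\rho-\sigma=\delta(\Delta_+-\Delta_-)$ with orthogonal states $\Delta_\pm$. We may assume that $0<\delta\leq\ve$. Put $t=\delta/(1-\delta)$. Let $\xi\geq\sigma_A$ be an invertible operator on $A$, and let $W$ be a number such that
\begin{equation}\label{dom}
\Delta_+\leq W\xi\otimes[\Delta_+]_B .
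\end{equation}
One can always take $W=\Tr\,\xi^{-1}$. Indeed, apply (\ref{pinch}) in the eigenbasis of $\xi$, with $\nu$ the spectrum of $\xi^{-1}/\Tr\,\xi^{-1}$. Now
$$
\sigma_A\otimes\sigma_B+(t/W)\Delta_+\leq\xi\otimes\big(\sigma_B+t[\Delta_+]_B\big).
$$
By (\ref{prod}), (D1), (D4) and Lemma \ref{ex},
\begin{align*}
I(\rho)+D(\rho_A\|\xi)-\ln(1+t)&\leq D\big(\rho\,\|\,\sigma_A\otimes\sigma_B+(t/W)\Delta_+\big)\\
&\leq I(\sigma)+\delta\ln(W/t).
\end{align*}
For any Hermitian $K$ we have $-D(\rho_A\|\xi)\leq\Tr K\rho_A+\ln\Tr\,\xi e^{-K}$. This follows by measuring $K$ and applying Jensen's inequality. Using (\ref{hv}) we arrive at
\begin{equation}\label{gen}
I(\rho)-I(\sigma)\leq\Tr K\rho_A+\ln\Tr\,\xi e^{-K}+\delta\ln W+h(\delta).
\end{equation}

To get (\ref{I1}), take $\xi=\sigma_A+(t/Z)e^{H_1}$ and $K=2H_1$. Then $\Tr\,\xi^{-1}\leq Z^2/t$ and $\Tr\,\xi e^{-K}\leq1+t$. By (\ref{hv}), the right side of (\ref{gen}) is at most $2\Tr H_1\alpha+2\delta\ln Z+2h(\delta)$. Since $Z\geq1$ and $\delta\leq\ve$, this proves (\ref{I1}).

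To get (\ref{I2}), take $K=2H_2$ and $\xi=[\sigma_A-\rho_A]_++\rho_Ae^{K}$. Then $\xi\geq\sigma_A$ and $\Tr\,\xi e^{-K}\leq1+\delta$. Moreover,
$$
\Tr\,\xi^{-1}\leq\sum\nolimits_i\min\{1/p_i,\,p_i/c_2^2\}=\ve/c_2^2,
$$
and the last number is at least $1/p_1\geq1$. So (\ref{gen}) and (\ref{G2}) give (\ref{I2}).

In part B the state $\Delta_+$ is classical on $B$, so $\Delta_+\leq I_A\otimes[\Delta_+]_B$. Hence (\ref{dom}) holds with $\xi=\sigma_A+(t/Z)I_A$ and $W=Z/t$. It remains to take $K=H_1$ in (\ref{gen}). $\Box$\medskip

\emph{Proof of part C.} We keep the notation $\delta,\Delta_\pm,t$, now without truncating $A$. Put $s=t/Z$. Let $\omega$ be a positive operator on $n$ copies of $AB$ with $w(\omega)\leq1$. Apply Lemma \ref{ex} to the copies one after another, as in the telescoping argument of \cite{W}. This gives
\begin{equation}\label{tel}
D(\rho^{\otimes n}\|\Omega)\leq D(\sigma^{\otimes n}\|\omega)-n\delta\ln s,\qquad
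\Omega\doteq\sum_{J\subseteq\{1,\dots,n\}}s^{|J|}\Delta_+^{\otimes J}\otimes\omega_{J^c},
\end{equation}
where $\omega_{J^c}$ is the marginal of $\omega$ on the copies outside $J$.

The operator $\Delta_+$ may have infinite energy. We therefore compress $\Omega$ to a subspace that is typical for $\rho$. Fix $r>\Tr H_1\alpha$, and let $h_i$ be the eigenvalues of $H_1$. Let $\Pi_J$ be the projector on the span of the vectors $\bigotimes_{j\in J}\varphi_{i_j}$ with $\sum_{j\in J}h_{i_j}\leq nr$. Its rank satisfies $N_J\leq e^{nr}Z^{|J|}$. Put $\Pi=\Pi_{\{1,\dots,n\}}$. Since all $h_i$ are nonnegative, $\Pi=\Pi\,\Pi_J$ for every $J$.

By (\ref{pinch}) in the product basis, $\Pi_J\Delta_+^{\otimes J}\Pi_J\leq N_J\theta_J$, where $\theta_J$ is separable and $\Tr\,\theta_J\leq1$. Therefore
$$
\Pi\Omega\Pi\leq\omega'\doteq\Pi\Big(\sum\nolimits_Js^{|J|}N_J\,\theta_J\otimes\omega_{J^c}\Big)\Pi,\qquad w(\omega')\leq e^{nr}(1+t)^n .
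$$
Note also that $\Tr\,\Omega\leq(1+s)^n\leq e^{nr}(1+t)^n$. Let $u_n=\Tr\,\Pi^\perp\alpha^{\otimes n}$. Pinching by $\{\Pi,\Pi^\perp\}$ and using (D1), (D4) and (\ref{Ew}), we obtain
\begin{equation}\label{low}
\begin{aligned}
D(\rho^{\otimes n}\|\Omega)&\geq D(\Pi\rho^{\otimes n}\Pi\|\omega')+u_n\ln(u_n/\Tr\,\Omega)\\
&\geq\tilde\cE(\Pi\rho^{\otimes n}\Pi)-nr-n\ln(1+t)-\ln2 .
\end{aligned}
\end{equation}
By Lemma \ref{Eprop} and the bound $\cE(\varrho)\leq S(\varrho_A)$,
\begin{equation}\label{back}
\cE(\rho^{\otimes n})\leq\tilde\cE(\Pi\rho^{\otimes n}\Pi)+\tilde S(\Pi^\perp\alpha^{\otimes n})+\ln2 .
\end{equation}
The law of large numbers gives $u_n\to0$. For every $L>0$,
$$
\tfrac1n\tilde S(\Pi^\perp\alpha^{\otimes n})\leq-\tfrac1n\Tr\,\Pi^\perp\alpha^{\otimes n}\ln\alpha^{\otimes n}\leq Lu_n+\sum\nolimits_ip_i[-\ln p_i-L]_+ .
$$
Since $S(\alpha)<+\infty$, it follows that $\tilde S(\Pi^\perp\alpha^{\otimes n})=o(n)$.

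Combine (\ref{tel})--(\ref{back}), take the infimum over $\omega$, divide by $n$ and let $n\to\infty$. By (\ref{hv}),
$$
\cE^\infty(\rho)\leq\cE^\infty(\sigma)+r+\ln(1+t)-\delta\ln s=\cE^\infty(\sigma)+r+\delta\ln Z+h(\delta).
$$
Letting $r\to\Tr H_1\alpha$ and using (\ref{G1}) completes the proof. $\Box$\medskip

The next theorem covers a wider class of functions at the price of a term linear in $\ve$. Let $f$ be a function with values in $[0,+\infty]$ on the states of a composite system containing $A$. We assume that there are $a,b_+,b_-\geq0$ with the following properties. In (F2) and (F3), $x$ and $y$ are positive operators with $\tilde S(x_A),\tilde S(y_A)<+\infty$, and $P$ is any projector on $\cH_A$.
\begin{itemize}
\item[(F1)] $f(\rho)\leq aS(\rho_A)$.
\item[(F2)] $-b_-\tilde h(\Tr x,\Tr y)\leq\tilde f(x+y)-\tilde f(x)-\tilde f(y)\leq b_+\tilde h(\Tr x,\Tr y)$.
\item[(F3)] $0\leq\tilde f(x)-\tilde f(PxP)-\tilde f(P^\perp xP^\perp)\leq a\,\tilde h(\Tr Px,\Tr P^\perp x)$.
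\item[(F4)] $\tilde f(P\sigma P)\leq f(\sigma)$ for every state $\sigma$ and every finite rank projector $P$ on $\cH_A$.
\end{itemize}
Conditions (F1) and (F2) are the ones used in \cite{LCB+}. Condition (F3) is a form of non-lockability \cite{Lock}. It takes the place of commutativity.

\begin{theorem}\label{T2}
Let $f$ satisfy {\rm (F1)--(F4)}, and put $b=b_++b_-$. Let $\rho$ be a state whose marginal $\alpha=\rho_A$ has finite entropy. Let $\sigma$ be any state with $\frac12\|\rho-\sigma\|_1\leq\ve$, where $\ve\in(0,1)$. Then
$$
f(\rho)-f(\sigma)\leq aG_1+bg(\ve)+(2a+4b)\,\ve\ln2 .
$$
In particular,
\begin{align}
I_{\rm c}(\rho)-I_{\rm c}(\sigma)&\leq2G_1+2g(\ve)+12\,\ve\ln2,\label{CMI}\\
\cE(\rho)-\cE(\sigma)&\leq G_1+g(\ve)+6\,\ve\ln2.\label{E1}
\end{align}
\end{theorem}

\emph{Proof.} The two special cases follow from the general claim by Lemmas \ref{Eprop} and \ref{Cprop}.

Let $m$ be the number of eigenvalues $p_i\geq c_1$; it is the dimension of $\ker H_1$. Fix a finite $N$ with $m\leq N\leq\mathrm{rank}\,\alpha$. Let $x,y,u,v$ be the compressions by $R_N$ of $\rho$, $\sigma$, $[\rho-\sigma]_+$ and $[\sigma-\rho]_+$. Then
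$$
x+v=y+u,\qquad \Tr\, u\leq\ve,\qquad\Tr\, v\leq\ve .
$$
By (F1) and (F3), $\tilde f(x)\to f(\rho)$ as $N\to\mathrm{rank}\,\alpha$. By (F4), $\tilde f(y)\leq f(\sigma)$. So it suffices to estimate $\tilde f(x)-\tilde f(y)$. All values of $\tilde f$ below are finite.

Split $\varphi_1,\varphi_2,\dots$ into consecutive blocks of length $m$, numbered $k=0,1,\dots$ (the last block may be shorter). The subscript $k$ denotes compression to block $k$, and the subscript $*$ denotes compression to the sum of the blocks with $k\geq1$. Since $p_i=\mu^{(1)}_i$ for $i>m$, we have $\Tr\, x_*\leq\ve$.

Applying (F2) to both sides of $x+v=y+u$ gives
$$
\tilde f(x)-\tilde f(y)\leq\tilde f(u)-\tilde f(v)+bg(\ve).
$$
By (F3) and (F1),
$$
\tilde f(u)-\tilde f(v)\leq a\,\Tr\, u_0\ln m+a\ve\ln2+\tilde f(u_*)-\tilde f(v_*).
$$
We have no control of $u_*$ or $v_*$ separately, but we can return to $x$ and $y$. Both sides of $u_*+y_*=v_*+x_*$ have trace at most $2\ve$, so (F2) gives
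$$
\tilde f(u_*)-\tilde f(v_*)\leq\tilde f(x_*)-\tilde f(y_*)+2b\ve\ln2 .
$$
Repeated use of (F3) gives
$$
\tilde f(x_*)-\tilde f(y_*)\leq a\tilde S\big(\{\Tr\, x_k\}_{k\geq1}\big)+\sum\nolimits_{k\geq1}\big[\tilde f(x_k)-\tilde f(y_k)\big].
$$
Finally, (F2) applied to $x_k+v_k=y_k+u_k$, together with (F1) and $f\geq0$, gives
$$
\tilde f(x_k)-\tilde f(y_k)\leq a\,\Tr\, u_k\ln m+b\,\Tr(x_k+v_k)\ln2 .
$$
Adding these inequalities, we get
\begin{equation}\label{sum}
\tilde f(x)-\tilde f(y)\leq a\Big[\ve\ln m+\tilde S\big(\{\Tr\, x_k\}_{k\geq1}\big)\Big]+bg(\ve)+(a+4b)\ve\ln2 .
\end{equation}

It remains to estimate the bracket. For $k\geq0$ let $t_k$ be the sum, and $\lambda_k$ the maximum, of $\mu_i^{(1)}$ over block $k$. Then $m\lambda_0=t_0$ and $m\lambda_k\leq t_{k-1}$ for $k\geq1$. Hence $\sum_km\lambda_k\leq2\ve$. The function $\tilde S$ increases in each argument, and entropy does not exceed cross entropy. So the bracket in (\ref{sum}) is at most
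$$
\ve\ln m+\tilde S\big(\{t_k\}_{k\geq0}\big)\leq\ve\ln m+\sum_{k\geq0}t_k\ln\frac{2\ve}{m\lambda_k}\leq G_1+\ve\ln2 .\quad\Box
$$

\section{Optimality for a given marginal}

We now show that the bounds of Section 3 are optimal, up to $O(\ve)$, for each mixed marginal separately.

\begin{theorem}\label{T3}
Let $\alpha$ be a mixed state with finite entropy, let $0<\ve<1-\|\alpha\|$, and put $\ell=-\ln\big(1-\|\alpha\|/(1-\ve)\big)$. Then the moduli (\ref{mod}) satisfy
\begin{align*}
\Mod_I(\ve|\alpha)&\geq G_2+h(\ve)-\ell\ve,\\
\Mod_{\cE}(\ve|\alpha),\ \Mod_{\cE^\infty}(\ve|\alpha)&\geq G_1+h(\ve)-\ell\ve,\\
\Mod_{I_{\rm c}}(\ve|\alpha)&\geq2G_1+2h(\ve)-(\ell+4\ln2)\ve .
\end{align*}
\end{theorem}

\emph{Proof.} Let $\{e_i\}\cup\{e'_i\}$ be an orthonormal system in $\cH_B$. For a probability distribution $q$, let $\psi_q$ and $\psi'_q$ be the pure states given by the vectors $\sum_i\sqrt{q_i}\,\varphi_i\otimes e_i$ and $\sum_i\sqrt{q_i}\,\varphi_i\otimes e'_i$.

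In each case we remove a strongly correlated component of weight $\ve$ and add noise $\zeta$ of weight $\ve$ orthogonal to what is left. If $\psi$ and $\zeta$ are orthogonal states, then by (D3)
\begin{equation}\label{orth}
(v+\ve)\,D\Big(\frac{v\psi+\ve\zeta}{v+\ve}\,\Big\|\,\omega\Big)=vD(\psi\|\omega)+\ve D(\zeta\|\omega)-\tilde h(v,\ve).
\end{equation}

For $k=1,2$ put $\nu=\mu^{(k)}/\ve$ and $q=(p-\mu^{(k)})/(1-\ve)$. The distribution $q$ has finite support. Let
$$
\rho=(1-\ve)\psi_q+\ve\psi'_\nu,\qquad\sigma=(1-\ve)\psi_q+\ve\zeta .
$$
Then $\rho_A=\alpha$ and $\frac12\|\rho-\sigma\|_1\leq\ve$.

\emph{The mutual information.} Take $k=2$. Then $I(\rho)=S(\alpha)+(1-\ve)S(q)+\ve S(\nu)$. Let $\omega=\alpha\otimes\sum_jq_j|e_j\rangle\langle e_j|$. Let $\zeta$ be the normalized restriction of $\omega$ to the span of the vectors $\varphi_i\otimes e_j$ with $i\neq j$. Then $D(\zeta\|\omega)=-\ln(1-\sum_ip_iq_i)\leq\ell$. By (\ref{prod}) and (\ref{orth}),
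$$
I(\sigma)\leq D(\sigma\|\omega)\leq(1-\ve)\Big[S(q)-\sum\nolimits_iq_i\ln p_i\Big]+\ell\ve-h(\ve).
$$
Since $p=(1-\ve)q+\ve\nu$ and $G_2=\ve[S(\nu)-\sum_i\nu_i\ln p_i]$, the first claim follows.

\emph{The entanglement measures.} Take $k=1$. On each copy, $B$ can locally distinguish the two pure components of $\rho$. By Lemma \ref{Eprop} and the value of $\cE$ on pure states,
$$
\cE(\rho)\geq\cE^\infty(\rho)\geq(1-\ve)S(q)+G_1 .
$$
Let $\omega=\sum_iq_i|\varphi_i\otimes e_i\rangle\langle\varphi_i\otimes e_i|$; this state is separable. The largest entry of $q$ satisfies $q_1\leq\|\alpha\|/(1-\ve)<1$, so $\omega$ has rank at least two. Let $K$ be the compression of $\ln\omega$ to the orthogonal complement of $\psi_q$ in the support of $\omega$. Put $\zeta=e^K/\Tr\, e^K$ on that subspace. Cauchy's interlacing theorem gives $\Tr\, e^K\geq1-q_1$, so $D(\zeta\|\omega)=-\ln\Tr\, e^K\leq\ell$. By (\ref{orth}),
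$$
\cE^\infty(\sigma)\leq\cE(\sigma)\leq D(\sigma\|\omega)\leq(1-\ve)S(q)+\ell\ve-h(\ve).
$$
This proves the second claim.

\emph{The conditional mutual information.} Choose $c\in(0,p_2)$ such that $\sum_{i\geq2}\min\{p_i,c\}=\ve$. Note that $c\leq\ve$. Let $m\geq2$ be the number of eigenvalues $p_i>c$. For $j\leq m$ define
$$
q_j=\frac{p_j-c}{1-\ve-c},\qquad \nu^j_i=\frac{\min\{p_i,c\}}{\ve}\quad(i\neq j),\qquad\nu^j_j=0 .
$$
Then $q$ and all the $\nu^j$ are probability distributions. They satisfy
$$
p=(1-\ve)q+\ve\sum\nolimits_jq_j\nu^j,\qquad q_1\leq\|\alpha\|/(1-\ve).
$$
The $\nu^j$ have a common entropy $S_*$. With $H=[\ln(c/\alpha)]_+$ we have $\ve S_*=\Tr H\alpha+\ve\ln(\ve/c)$ and $\Tr\, e^{-H}=1+\ve/c\leq2\ve/c$. So (\ref{gibbs}) gives $\ve S_*\geq G_1-\ve\ln2$.

Put $v=(1-\ve)/2$ and $\chi_j=|\varphi_j\otimes e_j\rangle\langle\varphi_j\otimes e_j|$. Let $\omega=[\psi_q]_A\otimes[\psi_q]_B$, and let $\zeta$ be its normalized restriction to the span of the vectors $\varphi_i\otimes e_j$ with $i\neq j$. Then $D(\zeta\|\omega)=-\ln(1-\sum_jq_j^2)\leq\ell$. Define
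\begin{align*}
\rho&=v\psi_q\otimes|0\rangle\langle0|_C+\sum\nolimits_{j=1}^mq_j\,(v\chi_j+\ve\psi'_{\nu^j})\otimes|j\rangle\langle j|_C,\\
\sigma&=(v\psi_q+\ve\zeta)\otimes|0\rangle\langle0|_C+\sum\nolimits_{j=1}^mq_j\,v\chi_j\otimes|j\rangle\langle j|_C .
\end{align*}
Then $\rho_A=\alpha$ and $\frac12\|\rho-\sigma\|_1\leq\ve$. Since $C$ is classical, $I_{\rm c}$ is the sum of $\tilde I$ over the blocks. Direct calculation for $\rho$, and (\ref{orth}) for $\sigma$, give
$$
I_{\rm c}(\rho)=2vS(q)+2\ve S_*+\tilde h(v,\ve),\qquad I_{\rm c}(\sigma)\leq2vS(q)+\ell\ve-\tilde h(v,\ve).
$$
Since $\partial_v\tilde h(v,\ve)\leq\ve/v$, we have $\tilde h(v,\ve)\geq h(\ve)-\ve\ln2$. This proves the third claim. $\Box$\medskip

For $\ve\leq(1-\|\alpha\|)/2$ we have $h^\uparrow(\ve)=h(\ve)$, $g(\ve)\leq h(\ve)+\ve$ and $\ell\leq\ln(2/(1-\|\alpha\|))$. So Theorems \ref{T1}--\ref{T3} give the following.

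\begin{corollary}\label{C1}
Let $\alpha$ be a mixed state with finite entropy, and let $0<\ve\leq(1-\|\alpha\|)/2$. Then the relations (\ref{summary}) hold. Each term $O(\ve)$ has absolute value at most a universal constant times $\ve\ln(2/(1-\|\alpha\|))$.
\end{corollary}

\begin{remark}
For $\cE^\infty$ and $\ve\leq1/2$, the gap between the upper and the lower bound is $\ell\ve$. The factor $\ell$ tends to zero with $\|\alpha\|$. So the constant in front of $\ve$ that is contained in $h(\ve)$ cannot be improved in (\ref{Einf}) either.
\end{remark}

\section{Examples}

In this section $L=\ln(1/\ve)$ and $\ve\to0$. The constants in $O(\cdot)$ may depend on $\alpha$.

\begin{example}
Let $\alpha$ have finite rank $d\geq2$. For small $\ve$ both Hamiltonians vanish on its support, and
$$
G_1=\ve\ln d,\qquad G_2=\ve\ln\Tr\,\alpha^{-1}.
$$
Hence $\Mod_I=\ve L+O(\ve)$, while $\Mod_{I_{\rm c}}=2\ve L+O(\ve)$. The bound (\ref{form}) for the mutual information is asymptotically twice the true modulus, even for commuting states.
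\end{example}

\begin{example}
Let $\alpha$ be a thermal state of an oscillator: $p_i=(1-q)q^{i-1}$, $0<q<1$. Summing geometric series gives $\ve\asymp c_1\ln(1/c_1)$, $\ve\asymp c_2$ and $\Tr H_k\alpha=O(c_k)$. Hence, up to $O(\ve)$,
$$
\Mod_\cE=\ve(L+\ln L),\qquad\Mod_{I_{\rm c}}=2\ve(L+\ln L),\qquad\Mod_I=2\ve L .
$$
The term $\ve\ln L$ produced by the Hamiltonian $H_1$ is thus really present for $\cE$ and $I_{\rm c}$, and it is absent for $I$.
\end{example}

\begin{example}
Let $p_i\asymp i^{-s}$ with $s>1$. Then $c_k\asymp\ve^{s/(s-1)}$ and $\Tr H_k\alpha=O(\ve)$ for $k=1,2$. Hence, up to $O(\ve)$,
$$
\Mod_\cE=\frac{s}{s-1}\,\ve L,\qquad\Mod_{I_{\rm c}}=\Mod_I=\frac{2s}{s-1}\,\ve L .
$$
\end{example}

\section{Modified version of Theorem \ref{T1}}

The mutual information can be finite when both marginal entropies are infinite, and then no Hamiltonian is available. In this section we replace the spectrum of the marginal by the function
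$$
\Phi_\rho(\gamma)=\Tr[\rho-\gamma\,\rho_A\otimes\rho_B]_+-[1-\gamma]_+,\qquad\gamma>0 .
$$
It satisfies $0\leq\Phi_\rho(\gamma)\leq\gamma$, is continuous in $\rho$, and does not increase under local channels.

We use Frenkel's formula \cite{Fr,HT}. In finite dimensions, for a state $\rho$ and a positive operator $\omega$ whose support contains that of $\rho$,
\begin{equation}\label{frenkel}
D(\rho\|\omega)=\int_0^\infty\big(\Tr[\rho-\gamma\omega]_+-[1-\gamma]_+\big)\frac{d\gamma}{\gamma}.
\end{equation}
The case $\Tr\,\omega\neq1$ follows from the usual one by scaling. The idea of deriving continuity bounds from this formula is due to Berta, Lami and Tomamichel \cite{BLT}.

\begin{theorem}\label{T4}
For any state $\rho$ of $AB$ and $\ve\in(0,1)$ put
$$
L_\rho(\ve)=\int_0^\infty[\Phi_\rho(\gamma)-\ve]_+\,\frac{d\gamma}{\gamma}.
$$
Then $L_\rho(\ve)\to I(\rho)\in[0,+\infty]$ as $\ve\to0$, and
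$$
\inf\left\{I(\sigma)\,\middle|\,\tfrac12\|\rho-\sigma\|_1\leq\ve\right\}\geq L_\rho(\ve)-2\ln(1+\ve).
$$
If $\rho$ commutes with $\rho_A\otimes\rho_B$, then this infimum is at most $L_\rho(\ve)$.
\end{theorem}

\emph{Proof.} Suppose first that $A$ and $B$ are finite-dimensional. Let
$$
\Omega=(\sigma_A+[\rho_A-\sigma_A]_+)\otimes(\sigma_B+[\rho_B-\sigma_B]_+).
$$
This operator dominates both $\rho_A\otimes\rho_B$ and $\sigma_A\otimes\sigma_B$. Hence
$$
\Tr[\rho-\gamma\Omega]_+-[1-\gamma]_+\leq\min\{\Phi_\rho(\gamma),\Phi_\sigma(\gamma)+\ve\}\leq\Phi_\sigma(\gamma)+\min\{\Phi_\rho(\gamma),\ve\}.
$$
By (\ref{prod}) and (D4), $D(\rho\|\Omega)\geq I(\rho)-2\ln(1+\ve)$. Integrating and using (\ref{frenkel}) gives the lower bound.

In general, apply channels of the form (\ref{trunc}) to $A$ and to $B$, and use Fatou's lemma. The same approximation, with the monotonicity of $\Phi$ and $I$ and the lower semicontinuity of $I$, shows that $I(\rho)=\int_0^\infty\Phi_\rho\,d\gamma/\gamma$. So $L_\rho(\ve)\to I(\rho)$ by monotone convergence.

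For the last claim let $P_j$ and $Q_j$ be the eigenvalues of $\rho$ and $\rho_A\otimes\rho_B$ in a common eigenbasis. If $\Phi_\rho(1)\leq\ve$, take $\sigma=\rho_A\otimes\rho_B$. Otherwise choose $\gamma_-<1<\gamma_+$ with $\Phi_\rho(\gamma_\pm)=\ve$. Let $\sigma$ have the eigenvalues $\min\{\max\{P_j,\gamma_-Q_j\},\gamma_+Q_j\}$; this is the flattest approximation of \cite{MNW}. Then $\sigma$ is a state at distance $\ve$ from $\rho$, and
$$
\Tr[\sigma-\gamma\,\rho_A\otimes\rho_B]_+-[1-\gamma]_+=[\Phi_\rho(\gamma)-\ve]_+ .
$$
For commuting states (\ref{frenkel}) holds in any dimension, by termwise integration. So $I(\sigma)\leq D(\sigma\|\rho_A\otimes\rho_B)=L_\rho(\ve)$. $\Box$

\section{Applications}

\subsection{Rank and energy constraints}

For a positive operator $H$ on $\cH_A$, let $F_H(E)$ be the supremum of the entropy over states of energy at most $E$. We assume that it is finite for all $E$. If $\Tr H\rho_A\leq E$, then $\langle\rho_A/\ve\rangle$ has energy at most $E/\ve$, and so $G_1\leq\ve F_H(E/\ve)$. Theorems \ref{T1} and \ref{T2} give the following.

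\begin{corollary}
Let $\Tr H\rho_A\leq E$, and let $\sigma$ be any state with $\frac12\|\rho-\sigma\|_1\leq\ve$, where $\ve\in(0,1)$. Then
\begin{align*}
I(\rho)-I(\sigma)&\leq2\ve F_H(E/\ve)+2h^\uparrow(\ve),\\
\cE^\infty(\rho)-\cE^\infty(\sigma)&\leq\ve F_H(E/\ve)+h^\uparrow(\ve),\\
I_{\rm c}(\rho)-I_{\rm c}(\sigma)&\leq2\ve F_H(E/\ve)+2g(\ve)+12\,\ve\ln2,\\
\cE(\rho)-\cE(\sigma)&\leq\ve F_H(E/\ve)+g(\ve)+6\,\ve\ln2 .
\end{align*}
If instead $\rho_A$ has rank $d<+\infty$, the same bounds hold with $\ln d$ in place of $F_H(E/\ve)$. If $\sigma$ satisfies the same constraint as $\rho$, the bounds hold for the absolute values of the differences.
\end{corollary}

\subsection{One-way classical correlation and discord}

For a measurement of $B$ with finitely many outcomes, let $X$ be the outcome and let $Y$ be the environment in a Stinespring dilation. The one-way classical correlation and the discord are
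$$
C_B(\rho)=\sup I(A\!:\!X),\qquad D_B(\rho)=\inf I(A\!:\!Y|X),
$$
where the extrema are over all such measurements. If $I(\rho)$ is finite, then $D_B=I-C_B$. The quantities $C_A$ and $D_A$ are defined in the same way by measuring $A$.

\begin{corollary}
Under the assumptions of Theorem \ref{T1},
\begin{align*}
C_B(\rho)-C_B(\sigma)&\leq G_1+2h^\uparrow(\ve),\\
D_B(\rho)-D_B(\sigma)&\leq2G_1+2g(\ve)+12\,\ve\ln2,\\
C_A(\rho)-C_A(\sigma)&\leq G_1+2g(\ve)+\ve .
\end{align*}
\end{corollary}

\emph{Proof.} It suffices to prove each bound for a fixed measurement. The first two bounds then follow from Theorem \ref{T1}B and from (\ref{CMI}).

The function $C_A$ is lower semicontinuous and does not increase under channels on $A$. So for the third bound we may first truncate $A$, as in the proof of Theorem \ref{T1}. Fix a measurement of $A$ with outcome $X$, and let $R$ purify $\rho_A$. Let $H$ be the copy of $H_1$ on $R$, so that $\rho_Re^{H}\geq c_1I_R$. Put
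$$
\Omega=\rho_X\otimes\rho_R,\qquad\Omega'=\rho_X\otimes\rho_Re^{H}.
$$
Then $\Omega\leq\Omega'$ and $\rho_{XR}\leq\rho_X\otimes I_R\leq\Omega'/c_1$. The state $\rho_{XB}$ is obtained from $\rho_{XR}$ by a channel on $R$. So (\ref{frenkel}) gives
$$
\int_{1/c_1}^\infty\Phi_{\rho_{XB}}\frac{d\gamma}{\gamma}\leq\int_{1/c_1}^\infty\Phi_{\rho_{XR}}\frac{d\gamma}{\gamma}\leq D(\rho_{XR}\|\Omega)-D(\rho_{XR}\|\Omega')\leq\Tr H_1\alpha .
$$
By Theorem \ref{T4}, the difference $I(\rho_{XB})-I(\sigma_{XB})$ is at most
$$
\int_0^{1/c_1}\min\{\gamma,\ve\}\frac{d\gamma}{\gamma}+\Tr H_1\alpha+2\ve=G_1+2\eta(\ve)+3\ve .
$$
It remains to note that $\eta(\ve)+\ve\leq g(\ve)$. $\Box$\medskip

Thus six of the seven entries that require commutativity in \cite[Section 7.1]{OH} hold for arbitrary states, either exactly or up to $O(\ve)$. We have no corresponding result for the seventh entry, the discord $D_A$. We also do not know whether the additional terms $O(\ve)$ in (\ref{CMI}) and (\ref{E1}) can be removed.

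\section*{Appendix}

\subsection*{A-1. The basic lemma}

\begin{lemma}\label{ex}
Let $\rho\neq\sigma$ be states on $\cH$, and write $\rho-\sigma=\delta(\Delta_+-\Delta_-)$ with orthogonal states $\Delta_\pm$. Let $\kappa$ be a state on $\cH_R$, let $\omega$ be a positive trace class operator on $\cH\otimes\cH_R$, and let $s>0$. Then
$$
D(\rho\otimes\kappa\,\|\,\omega+s\Delta_+\otimes\omega_R)\leq D(\sigma\otimes\kappa\,\|\,\omega)-\delta\ln s .
$$
In particular, $D(\rho\,\|\,\omega+s\Delta_+)\leq D(\sigma\|\omega)-\delta\ln s$ for any state $\omega$ on $\cH$.
\end{lemma}

\emph{Proof.} We may assume that the right side is finite. Then $d\doteq D(\kappa\|\omega_R)$ is finite by (D4). Put $\Omega=\omega+s\Delta_+\otimes\omega_R$. Since $\rho+\delta\Delta_-=\sigma+\delta\Delta_+$, properties (D3) and (D2) give
\begin{align*}
D(\rho\otimes\kappa\|\Omega)+D(\delta\Delta_-\otimes\kappa\|\Omega)&\leq D\big((\sigma+\delta\Delta_+)\otimes\kappa\,\|\,\Omega\big)\\
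&\leq D(\sigma\otimes\kappa\|\omega)+\delta\ln(\delta/s)+\delta d .
\end{align*}
Let $P$ be the projector on the support of $\Delta_-$. As $P\Delta_+=0$, we have $[P\Omega P]_R=[P\omega P]_R\leq\omega_R$. Measuring $\{P,P^\perp\}$ and discarding $\cH$, we obtain from (D4) and (D1) that
$$
D(\delta\Delta_-\otimes\kappa\|\Omega)\geq D(\delta\kappa\|\omega_R)=\delta\ln\delta+\delta d .
$$
Subtracting this from the previous inequality proves the lemma. $\Box$

\subsection*{A-2. Verification of conditions (F1)--(F4)}

The next two lemmas are essentially known (cf.\ \cite{Lock,W,QC}). We include the proofs for completeness.

\begin{lemma}\label{Eprop}
Each of the three measures $\cE$ satisfies {\rm (F1)--(F4)} with $a=b_-=1$ and $b_+=0$. Moreover, $\tilde\cE(PxP)+\tilde\cE(P^\perp xP^\perp)\leq\tilde\cE(x)$ for every positive trace class operator $x$ and every projector $P$ on $\cH_A$ or on $\cH_B$.
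\end{lemma}

\emph{Proof.} Condition (F1) was recalled in Section 2. Note that
$$
\tilde\cE(x)=\inf\{D(x\|\omega)\,|\,w(\omega)\leq\Tr x\}.
$$
The upper bound in (F2) follows from (D2) and the subadditivity of $w$. The lower bound follows from (D3) and (\ref{Ew}).

Let $P_1=P$, $P_2=P^\perp$, $x_k=P_kxP_k$ and $t_k=\Tr x_k$. We may assume that $t_1,t_2>0$. If $w(\omega)\leq\Tr x$, then
$$
D(x\|\omega)\geq\sum_kD(x_k\|P_k\omega P_k)\geq\sum_k\Big[\tilde\cE(x_k)+t_k\ln\frac{t_k}{w(P_k\omega P_k)}\Big]\geq\sum_k\tilde\cE(x_k),
$$
by (D4), (\ref{Ew}), (\ref{wp}) and the log-sum inequality. This proves the last claim of the lemma, condition (F4) and the lower bound in (F3).

For the upper bound in (F3), take any $\omega_k$ with $w(\omega_k)\leq t_k$. Replacing $\omega_k$ by $P_k\omega_kP_k$ increases neither $w(\omega_k)$ nor $D(x_k\|\omega_k)$. After this replacement, (D5) gives
$$
D(x\|\omega_1+\omega_2)=D(x\|x_1+x_2)+D(x_1\|\omega_1)+D(x_2\|\omega_2).
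$$
By (\ref{pinch}), $x\leq x'\doteq(t_1+t_2)(x_1/t_1+x_2/t_2)$. So (D1) and (D5) give $0\geq D(x\|x')=D(x\|x_1+x_2)-\tilde h(t_1,t_2)$, which completes the proof. $\Box$

\begin{lemma}\label{Cprop}
The function $I_{\rm c}$ satisfies {\rm (F1)--(F4)} with $a=2$ and $b_+=b_-=1$.
\end{lemma}

\emph{Proof.} Condition (F4) holds by definition. If $S(\rho_A)<+\infty$, the conditional entropy has the usual finite-dimensional properties \cite{Kuz}. Condition (F1) follows from $|S(A|\cdot)|\leq S(\rho_A)$. Condition (F2) holds because the conditional entropy of a mixture of two states exceeds the average by an amount between $0$ and the binary entropy of the weights.

For (F3), let $x$ be a state and apply the isometry $P\otimes|00\rangle_{KK'}+P^\perp\otimes|11\rangle_{KK'}$. By the chain rule,
$$
I_{\rm c}(x)=I(K\!:\!B|C)+I(A\!:\!B|CK)+I(K'\!:\!B|ACK).
$$
The middle term equals $\tilde I_{\rm c}(PxP)+\tilde I_{\rm c}(P^\perp xP^\perp)$. The other two terms are nonnegative, and each is at most $h(\Tr Px)$. For the first term this holds because $K$ is classical once $A$ and $K'$ are discarded. For the third it holds because $S(K'|ACK)\leq S(K'|K)=0$ and $-S(K'|ABCK)\leq S(K')$. $\Box$

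\begin{thebibliography}{99}

\bibitem{AF} Alicki, R., Fannes, M.: ``Continuity of quantum conditional information'', J. Phys. A \textbf{37}, L55--L57 (2004).

\bibitem{ABD} Audenaert, K.M.R., Bergh, B., Datta, N., Jabbour, M.G., Capel, \'A., Gondolf, P.: ``Continuity bounds for quantum entropies arising from a fundamental entropic inequality'', IEEE Trans. Inf. Theory \textbf{71}, 7029--7038 (2025).

\bibitem{BCK} Berta, M., Costa Rico, P., Kossmann, G., Lami, L., Zeiss, J.A.: ``Sharp continuity of quantum conditional entropy'', arXiv:2607.24687.

\bibitem{BLT} Berta, M., Lami, L., Tomamichel, M.: ``Continuity of entropies via integral representations'', IEEE Trans. Inf. Theory \textbf{71}, 1896--1908 (2025).

\bibitem{Fr} Frenkel, P.E.: ``Integral formula for quantum relative entropy implies data processing inequality'', Quantum \textbf{7}, 1102 (2023).

\bibitem{HT} Hirche, C., Tomamichel, M.: ``Quantum R\'enyi and $f$-divergences from integral representations'', Commun. Math. Phys. \textbf{405}, 208 (2024).

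\bibitem{HV} Ho, S.-W., Verd\'u, S.: ``On the interplay between conditional entropy and error probability'', IEEE Trans. Inf. Theory \textbf{56}, 5930--5942 (2010).

\bibitem{Lock} Horodecki, K., Horodecki, M., Horodecki, P., Oppenheim, J.: ``Locking entanglement with a single qubit'', Phys. Rev. Lett. \textbf{94}, 200501 (2005).

\bibitem{Kuz} Kuznetsova, A.A.: ``Quantum conditional entropy for infinite-dimensional systems'', Theory Probab. Appl. \textbf{55}(4), 709--717 (2011).

\bibitem{LS} Lami, L., Shirokov, M.E.: ``Attainability and lower semi-continuity of the relative entropy of entanglement and variations on the theme'', Ann. Henri Poincar\'e \textbf{24}, 4069--4137 (2023).

\bibitem{MNW} van der Meer, R., Ng, N.H.Y., Wehner, S.: ``Smoothed generalized free energies for thermodynamics'', Phys. Rev. A \textbf{96}, 062135 (2017).

\bibitem{OP} Ohya, M., Petz, D.: ``Quantum Entropy and Its Use'', Springer (2004).

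\bibitem{Rains} Rains, E.M.: ``A semidefinite program for distillable entanglement'', IEEE Trans. Inf. Theory \textbf{47}, 2921--2933 (2001).

\bibitem{CMI} Shirokov, M.E.: ``Measures of correlations in infinite-dimensional quantum systems'', Sb. Math. \textbf{207}(5), 724--768 (2016).

\bibitem{QC} Shirokov, M.E.: ``Quantifying continuity of characteristics of composite quantum systems'', Phys. Scr. \textbf{98}, 042002 (2023); arXiv:2201.11477.

\bibitem{LLB} Shirokov, M.E.: ``Local lower bounds on characteristics of quantum and classical systems'', arXiv:2210.11462.

\bibitem{LCB+} Shirokov, M.E.: ``The Alicki-Fannes-Winter technique in the quasi-classical settings: advanced version and its applications'', Lobachevskii J. Math. \textbf{46}(6), 2632--2658 (2025); arXiv:2505.00882.

\bibitem{OH} Shirokov, M.E.: ``Optimal Hamiltonian for a quantum state with finite entropy'', arXiv:2508.16575.

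\bibitem{VP} Vedral, V., Plenio, M.B.: ``Entanglement measures and purification procedures'', Phys. Rev. A \textbf{57}, 1619--1633 (1998).

\bibitem{W} Winter, A.: ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints'', Commun. Math. Phys. \textbf{347}, 291--313 (2016).

\end{thebibliography}
\end{document}
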